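\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A Short Convergence Proof for Robust Dynamic Average Consensus under Differential-Privacy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Y.~Wang's convergence theorem for robust dynamic average consensus. The theorem states that agents on a connected undirected network track the exact average of their reference signals almost surely, provided that the gains and the signal variations decay suitably and that the noise is a martingale difference whose gain-weighted variances are summable. We treat the whole tracking error with one quadratic inequality and obtain all three conclusions of the theorem by summing it. No separate analysis of the network average, contraction lemma, or martingale convergence theorem is needed. We also revisit the accompanying privacy theorem for Laplace noise. A two-agent example shows that its infinite-horizon claim fails as originally stated. We prove the claim under an additional slow-decay condition, which covers all admissible power-law schedules.
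\end{abstract}

\section{Introduction}

In dynamic average consensus, each agent of a network measures a time-varying signal and tries to follow the mean of all the signals by talking only to its neighbors \cite{zhu,kia}. The exchanged messages reveal information about the signals. Differential privacy (DP) limits this leakage by adding noise to the messages \cite{huang12,huang15,nozari}, but in a conventional consensus algorithm the noise accumulates in the network average.

Wang \cite{wang} proposed an algorithm that prevents this accumulation. It combines a decaying coupling gain, a device familiar from consensus over noisy channels \cite{manton,kar09}, with a forgetting term that decays faster. The main convergence result \cite[Theorem~1]{wang} gives almost sure tracking of the exact average, together with two summability estimates for the disagreement among the agents.

The proof in \cite{wang} analyzes the network average (Lemma~3 there), derives a contraction factor for the disagreement (Lemma~4), and then sets up a second recursion for the disagreement using Young's inequality with a tuned parameter. Each recursion is concluded by a lemma of Robbins--Siegmund type \cite{robbins} imported from \cite{tailoring}. Later work on private static consensus likewise separates the average from the disagreement and applies a convergence theorem to each; see \cite[Theorem~3.3]{bipartite} and, for directed graphs with delays, \cite[Theorem~3.6]{delay}. We know of no simpler proof of Wang's theorem than the original one. (Our comparisons refer to the arXiv text of \cite{wang}; we have not consulted the extended version \cite{extended}.)

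The separation is natural, because the whole tracking error contracts only at the slow rate of the forgetting term, which is too weak to absorb the variation of the signals (Remark~\ref{re:why}). In this paper, we show that it can nevertheless be avoided. We measure both the decrease of the error and the size of the input in the quadratic form of the update itself. Expanding one square then gives an inequality that accounts for both rates at once. Summing this inequality yields the two summability estimates, and summing it up to a stopping time yields almost sure convergence. This proves \cite[Theorem~1]{wang} in full, for every gain sequence that it allows and under the martingale-difference noise condition used in its proof. The argument, given in Sec.~\ref{se:convergence}, invokes no auxiliary lemma.

The ingredients are classical. A quadratic function of the whole error is used in distributed estimation by Kar, Moura, and Ramanan \cite{kar12}, and estimators with two gains of different orders are studied in \cite{kar11}. Our expansion is the usual estimate for a gradient step on a convex quadratic (cf.~\cite{polyak}). The stopping argument is the proof of Ville's maximal inequality \cite{ville}, a standard route from bounds in mean to almost sure convergence; see \cite{neri} for recent quantitative results. Our contribution is to combine these ideas so that the two time scales need no separate treatment.

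For completeness, Sec.~\ref{se:privacy} treats the accompanying privacy result \cite[Theorem~2]{wang}. We prove it in a corrected form, because the printed form is false: the finite-horizon formula needs a repair, and the infinite-horizon claim needs an additional hypothesis. Sec.~\ref{se:examples} contains a counterexample to the latter claim.

{\bf Notations:} Superscripts on sequences denote time, and $[m]=\{1,\ldots,m\}$. Vectors $v_1,\ldots,v_m\in\mathbb{R}^d$ are stacked as the rows of $v\in\mathbb{R}^{m\times d}$, and $\bar v$ is their mean. For vectors and such arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise Euclidean inner product and norm, and $\|\cdot\|_1$ is the sum of the absolute entries. For $m\times m$ matrices, $\|\cdot\|_2$ is the spectral norm and $\preceq$ is the semidefinite order. We use the orthogonal projections $J=\one\one^T/m$ and $\Pi=I-J$, so that $\Pi v$ has rows $v_i-\bar v$.

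\section{Problem Formulation and Preliminaries}

\subsection{On Dynamic Average Consensus}

There are $m\ge2$ agents. At time $k$, agent $i$ has a reference signal $r_i^k\in\mathbb{R}^d$ and a state $x_i^k\in\mathbb{R}^d$, and its goal is $x_i^k-\bar r^k\to0$. The network is described by weights $L_{ij}\ge0$ for $i\ne j$, which are positive exactly for neighbors. We set $L_{ii}=-\sum_{j\neq i}L_{ij}$, so that $L\one=0$.

\begin{assumption}\label{as:L}
The matrix $L$ is symmetric, and $\rho\triangleq1-\|\Pi+L\|_2>0$.
\end{assumption}

Since $L=\Pi L\Pi$, this assumption gives, for every $v\in\mathbb{R}^{m\times d}$,
\begin{equation}\label{eq:gap}
-\langle v,Lv\rangle=\|\Pi v\|^2-\langle \Pi v,(\Pi+L)\Pi v\rangle\ge\rho\|\Pi v\|^2 .
\end{equation}
In particular, the network is connected and $\bar L\triangleq\min_i|L_{ii}|>0$.

\subsection{On Differential Privacy}

The following notions, taken from \cite{wang,huang15}, are not needed for the convergence proof. When discussing privacy, we take the reference signals to be deterministic. A problem $\mathcal{P}$ consists of $L$ and the reference signals. We fix a constant $C_r>0$; the sequences $\chi^k$ and $\gamma^k$ are those of Algorithm~1 and Assumption~\ref{as:signal} below.

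\begin{definition}\label{de:adjacent}
Problems $\mathcal{P}$ and $\mathcal{P}'$ with the same $L$ and the same initial values $r^0$ are adjacent if they differ in the signal of a single agent $i$, and $s^k\triangleq r_i^k-{r'_i}^k$ satisfies $\|s^k\|_1\le C_r\chi^k\gamma^k$ for all $k$.
\end{definition}

\begin{definition}\label{de:dp}
For $T\le\infty$, let $\mathcal{O}^T$ be the sequence of all messages sent up to time $T$. An algorithm is $\epsilon$-differentially private up to time $T$ if, for all adjacent $\mathcal{P},\mathcal{P}'$,
\begin{equation}\label{eq:dp}
\Prob_{\mathcal{P}}[\mathcal{O}^T\in S]\le \exp(\epsilon)\,\Prob_{\mathcal{P}'}[\mathcal{O}^T\in S]\quad\text{for every measurable set } S.
\end{equation}
\end{definition}

\section{Differentially-private Dynamic Average Consensus}

We recall the algorithm of \cite{wang}.

\medskip
\noindent\rule{\linewidth}{0.5pt}

\noindent\textbf{Algorithm 1: Robust dynamic average consensus \cite{wang}}

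\noindent Fix deterministic gains $\chi^k>0$ and $\alpha^k\ge0$, and start from $x_i^0=r_i^0$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Each agent $j$ draws a noise vector $\zeta_j^k$ and broadcasts $y_j^k=x_j^k+\zeta_j^k$ to its neighbors.
\item Each agent $i$ forms the input $u_i^k\triangleq r_i^{k+1}-(1-\alpha^k)r_i^k$ and sets
\begin{equation}\label{eq:update}
x_i^{k+1}=(1-\alpha^k)x_i^k+\chi^k\sum_{j\ne i}L_{ij}(y_j^k-x_i^k)+u_i^k .
\end{equation}
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}
\medskip

Let $L^0$ be the off-diagonal part of $L$. In stacked form, (\ref{eq:update}) reads
\begin{equation}\label{eq:stacked}
x^{k+1}=(I-A^k)x^k+u^k+w^k,\qquad A^k\triangleq\alpha^kI-\chi^kL,\qquad w^k\triangleq\chi^kL^0\zeta^k .
\end{equation}
Let $\F^k$ be the $\sigma$-field generated by $x^0,\ldots,x^k$ and, if the signals are random, by $r^0,\ldots,r^{k+1}$.

\begin{assumption}\label{as:noise}
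We have $\E\|x^0\|^2<\infty$. For all $i$ and $k$, $\E[\zeta_i^k\mid\F^k]=0$ and $\E[\|\zeta_i^k\|^2\mid\F^k]\le(\sigma_i^k)^2$, where the constants $\sigma_i^k$ satisfy $\sum_{k}(\chi^k)^2\max_i(\sigma_i^k)^2<\infty$.
\end{assumption}

\begin{remark}\label{re:noise}
In \cite{wang}, the noise assumption is written with conditioning on $x_i^k$, and the proofs apply it with conditioning on $\F^k$. We state it in the form in which it is used. Example~\ref{ex:noise} shows that conditioning on $x_i^k$ alone would not imply convergence.
\end{remark}

\section{Convergence Analysis}\label{se:convergence}

The remaining assumption limits the variation of the signals.

\begin{assumption}\label{as:signal}
There are constants $C$ and $\gamma^k\ge0$ such that $\|u_i^k\|\le C\gamma^k$ for all $i$ and $k$, and $\limsup_{k}\alpha^k/\gamma^k<\infty$ (in particular, $\gamma^k>0$ for large $k$).
\end{assumption}

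\begin{theorem}[{Wang \cite[Theorem 1]{wang}}]\label{th:main}
Let Assumptions \ref{as:L}--\ref{as:signal} hold, and suppose that
\begin{equation}\label{eq:gains}
\sum_{k}\alpha^k=\infty,\qquad \sum_{k}\chi^k=\infty,\qquad \sum_{k}(\chi^k)^2<\infty,\qquad \sum_{k}\frac{(\gamma^k)^2}{\chi^k}<\infty .
\end{equation}
Then the states of Algorithm 1 satisfy, almost surely,
\begin{enumerate}
\item $x_i^k-\bar r^k\to0$ for every $i\in[m]$;
\item $\sum_{k}\chi^k\sum_{i}\|x_i^k-\bar x^k\|^2<\infty$;
\item $\sum_{k}\gamma^k\sum_{i}\|x_i^k-\bar x^k\|<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e^k=x^k-Jr^k$ be the tracking error, whose rows are $x_i^k-\bar r^k$, and let $V^k=\|e^k\|^2$. By (\ref{eq:gap}),
\begin{equation}\label{eq:Q}
Q^k(v)\triangleq\langle v,A^kv\rangle\ge\alpha^k\|v\|^2+\rho\chi^k\|\Pi v\|^2 .
\end{equation}

{\it Step 1: One inequality.}
The matrix $A^k$ commutes with $\Pi$ and is positive definite on its range. Hence there is a unique $z^k=\Pi z^k$ with $A^kz^k=\Pi u^k$. From $\rho\chi^k\|z^k\|^2\le Q^k(z^k)\le\|z^k\|\,\|\Pi u^k\|$ we get $Q^k(z^k)\le\|\Pi u^k\|^2/(\rho\chi^k)$.

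Since $LJ=0$, we have $Jr^{k+1}=(I-A^k)Jr^k+Ju^k$. Subtracting this from (\ref{eq:stacked}) gives
\begin{equation}\label{eq:error}
e^{k+1}=e^k-A^k(e^k-z^k)+w^k .
\end{equation}
As $e^0=\Pi x^0$, every $e^k$ is square integrable.

By (\ref{eq:gains}), $\chi^k\to0$ and $\gamma^k\to0$, and hence $\alpha^k\to0$. So there is a $K$ such that, for $k\ge K$, we have $0\preceq A^k\preceq I$ and therefore $\|A^kv\|^2\le Q^k(v)$. For such $k$, omitting the time index,
\[
\|e-A(e-z)\|^2\le\|e\|^2-2\langle e,A(e-z)\rangle+Q(e-z)=\|e\|^2-Q(e)+Q(z).
\]
Both $e^k$ and $z^k$ are $\F^k$-measurable, and $\E[w^k\mid\F^k]=0$. Thus (\ref{eq:error}) yields
\begin{equation}\label{eq:key}
\E[V^{k+1}\mid\F^k]\le V^k-Q^k(e^k)+p^k\qquad(k\ge K),
\end{equation}
where the constants
\[
p^k\triangleq\frac{mC^2(\gamma^k)^2}{\rho\chi^k}+\|L^0\|_2^2\,(\chi^k)^2\sum_i(\sigma_i^k)^2
\]
are summable by (\ref{eq:gains}) and Assumption~\ref{as:noise}.

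{\it Step 2: Summing it.}
Taking expectations in (\ref{eq:key}) and summing over $k$ gives $\sum_k\E Q^k(e^k)<\infty$. By (\ref{eq:Q}) and $\Pi e^k=\Pi x^k$,
\begin{equation}\label{eq:sums}
\sum_k\alpha^k\,\E V^k<\infty,\qquad \E\sum_k\chi^k\|\Pi x^k\|^2<\infty .
\end{equation}
The second bound proves statement 2). Statement 3) follows because
\[
2\gamma^k\|x_i^k-\bar x^k\|\le(\gamma^k)^2/\chi^k+\chi^k\|x_i^k-\bar x^k\|^2 .
\]

{\it Step 3: Summing it up to a stopping time.}
Fix $\eta>0$ and $n\ge K$. Let $\tau$ be the first $k\ge n$ with $V^k>\eta$, or $\infty$ if there is none. Multiply (\ref{eq:key}) by the indicator of the event $\{\tau>k\}\in\F^k$, discard the $Q^k$ term, take expectations, and sum over $n\le k<N$. The result is
\[
\eta\,\Prob[\tau\le N]\le\E V^{\min(\tau,N)}\le\E V^n+\sum_{k\ge n}p^k .
\]
Letting $N\to\infty$, we obtain
\[
\eta\,\Prob\Big[\limsup_k V^k>\eta\Big]\le\E V^n+\sum_{k\ge n}p^k .
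\]
Since $\sum_k\alpha^k=\infty$, the first bound in (\ref{eq:sums}) forces $\liminf_n\E V^n=0$. The probability on the left is therefore zero for every $\eta>0$, which proves statement 1).
\end{proof}

\begin{remark}\label{re:why}
One cannot simply apply the estimate of \cite{wang} to the whole error. For large $k$ we have $\|I-A^k\|_2=1-\alpha^k$, so a contraction estimate followed by Young's inequality leaves a remainder of order $(\gamma^k)^2/\alpha^k$. This is never summable, because $\alpha^k=O(\gamma^k)$ and $\sum_k\alpha^k=\infty$. The remainder $Q^k(z^k)$ is smaller because the input $\Pi u^k$ acts only in directions where $A^k$ is at least $\rho\chi^k$.
\end{remark}

\begin{remark}
The proof gives slightly more than the theorem states. Convergence also holds in mean square, since $\E V^k\le\E V^n+\sum_{j\ge n}p^j$ for $k\ge n\ge K$. The condition $\sum_k(\chi^k)^2<\infty$ is used only through $\chi^k\to0$. Finally, only $\Pi u^k$ has to be small, so a signal component common to all agents may vary arbitrarily.
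\end{remark}

\section{Differential-privacy Analysis}\label{se:privacy}

In this section, all entries of all the $\zeta_i^k$ are independent, and those at time $k$ have the Laplace density $t\mapsto\exp(-|t|/\nu^k)/(2\nu^k)$ with $\nu^k>0$. For adjacent problems that differ at agent $i$, put $\ell=|L_{ii}|$ and define
\begin{equation}\label{eq:delta}
\delta^0=0,\qquad \delta^{k+1}=(1-\alpha^k-\ell\chi^k)\delta^k+s^{k+1}-(1-\alpha^k)s^k .
\end{equation}
This is the sensitivity recursion of \cite{wang}. The next lemma is the standard density comparison (cf.~\cite{huang15,nozari}), with the observation that it is tight here.

\begin{lemma}\label{le:budget}
For a given adjacent pair and any $T\le\infty$, the least $\epsilon\in[0,\infty]$ for which (\ref{eq:dp}) holds is $\sum_{k=1}^T\|\delta^k\|_1/\nu^k$, where the value $\infty$ means that no finite $\epsilon$ works.
\end{lemma}

\begin{proof}
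By (\ref{eq:update}), $x^k$ is an affine function of the messages $y^0,\ldots,y^{k-1}$. For finite $T$, the density of $\mathcal{O}^T$ is thus $\exp(-\sum_{k\le T}\|y^k-x^k\|_1/\nu^k)$ times a constant that does not depend on the problem. For the same messages, the states in $\mathcal{P}$ and $\mathcal{P}'$ agree except at agent $i$, where $x_i^k-{x'_i}^k=\delta^k$. The logarithm of the ratio of the two densities is therefore
\[
\sum_{k=1}^T\frac{\|y_i^k-x_i^k+\delta^k\|_1-\|y_i^k-x_i^k\|_1}{\nu^k}\le\sum_{k=1}^T\frac{\|\delta^k\|_1}{\nu^k}.
\]
Equality holds at the noise-free run of $\mathcal{P}$. Both densities are positive and continuous, so no smaller $\epsilon$ works. For $T=\infty$, the monotone class theorem shows that (\ref{eq:dp}) holds if and only if it holds for every finite horizon.
\end{proof}

\begin{theorem}\label{th:privacy}
Let Assumptions \ref{as:L} and \ref{as:signal} and condition (\ref{eq:gains}) hold, and let the noise be Laplace as above with $\sum_k(\chi^k\nu^k)^2<\infty$. Then the conclusions of Theorem~\ref{th:main} hold. Moreover:
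\begin{enumerate}
\item Choose any $\kappa^k\ge\max_i\big|1-\alpha^k-|L_{ii}|\chi^k\big|$, and set
\[
\Lambda^k=\gamma^{k+1}\chi^{k+1}+|1-\alpha^k|\gamma^k\chi^k,\qquad
\varsigma^k=\sum_{j=1}^{k}\Lambda^{j-1}\prod_{q=j}^{k-1}\kappa^q .
\]
For finite $T$, Algorithm 1 is $\epsilon$-differentially private up to time $T$ with $\epsilon=\sum_{k=1}^TC_r\varsigma^k/\nu^k$.
\item Suppose that $\sum_k\gamma^k/\nu^k<\infty$ and that
\begin{equation}\label{eq:slow}
\gamma^{k+1}\ge(1-\alpha^k-\bar L\chi^k)\gamma^k\quad\text{for all large }k .
\end{equation}
Then Algorithm 1 is $\epsilon$-differentially private up to time $T=\infty$ for some finite $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption~\ref{as:noise} holds with $(\sigma_i^k)^2=2d(\nu^k)^2$, so Theorem~\ref{th:main} applies. By (\ref{eq:delta}), $\|\delta^{k+1}\|_1\le\kappa^k\|\delta^k\|_1+C_r\Lambda^k$. Hence $\|\delta^k\|_1\le C_r\varsigma^k$, and Lemma~\ref{le:budget} gives statement 1).

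For statement 2), put $h^k=\delta^k-s^k$. Then (\ref{eq:delta}) becomes
\begin{equation}\label{eq:h}
h^{k+1}=(1-\alpha^k-\ell\chi^k)h^k-\ell\chi^ks^k .
\end{equation}
Beyond an index that does not depend on the adjacent pair, we have $\frac12\le1-\alpha^k-\ell\chi^k\le\gamma^{k+1}/\gamma^k$, and so
\[
\frac{\|h^{k+1}\|_1}{\gamma^{k+1}}\le\frac{\|h^k\|_1}{\gamma^k}+2\ell C_r(\chi^k)^2 .
\]
The last term is summable, and up to that index we can use $\|\delta^k\|_1\le C_r\varsigma^k$. Thus $\|\delta^k\|_1\le\|h^k\|_1+\|s^k\|_1=O(\gamma^k)$ uniformly over adjacent pairs, and Lemma~\ref{le:budget} completes the proof.
\end{proof}

\begin{remark}
The finite-horizon formula printed in \cite[Theorem~2]{wang} has $1-\alpha^q-\bar L\gamma^q$ in place of $\kappa^q$, although its proof produces $1-\alpha^q-\bar L\chi^q$. If $\alpha^q+|L_{ii}|\chi^q\le1$ for all $i$ and $q$, the latter is an admissible $\kappa^q$. If also $\gamma^q\le\chi^q$, so is the former, and we recover the printed bound without its factor of $2$. The printed bound cannot hold unconditionally: increasing $\gamma^1$ preserves all hypotheses and eventually makes the bound for $T=2$ negative.
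\end{remark}

\begin{remark}\label{re:power}
Condition (\ref{eq:slow}) does not appear in \cite{wang}, and it may be omitted for power-law schedules. Indeed, let $\gamma^k=\Theta(k^{-g})$ and $\chi^k=\Theta(k^{-c})$. Assumption~\ref{as:signal} and (\ref{eq:gains}) force $g\le1$ and $2g-c>1$, so $c<1$. After enlarging $C$ and $C_r$, we may take $\gamma^k=(k+1)^{-g}$. Then $1-\gamma^{k+1}/\gamma^k=O(1/k)=o(\chi^k)$, which gives (\ref{eq:slow}). This covers the parameters simulated in \cite{wang}.
\end{remark}

\section{Examples}\label{se:examples}

Two examples explain where our statements depart from the wording of \cite{wang}. In both, we write $n=k+3$ and take
\[
m=2,\qquad d=1,\qquad L_{12}=\frac14,\qquad \chi^k=\frac1n,\qquad \alpha^k=\gamma^k=\frac1{4n\ln n}.
\]
Assumption~\ref{as:L} and (\ref{eq:gains}) hold, and $\alpha^k\le\chi^k/4$.

\begin{example}[Condition (\ref{eq:slow}) cannot simply be dropped]\label{ex:privacy}
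Take $\nu^k=n^{1/4}$, so that $\sum_k(\chi^k\nu^k)^2$ and $\sum_k\gamma^k/\nu^k$ are finite. Let all signals in $\mathcal{P}'$ vanish, and let $\mathcal{P}$ differ only in the single sample $r_1^1=C_r\chi^1\gamma^1$. The two problems are adjacent, and both satisfy Assumption~\ref{as:signal}. By (\ref{eq:h}), the value of $\delta^k$ at $k=2$ is $-\chi^1s^1/4\neq0$. For $k\ge2$,
\[
|\delta^{k+1}|\ge\Big(1-\frac1{2n}\Big)|\delta^k|\ge\sqrt{\frac{n-1}{n}}\;|\delta^k| .
\]
Hence $\sqrt{k+2}\,|\delta^k|$ is nondecreasing for $k\ge2$, and $|\delta^k|/\nu^k$ is at least a positive multiple of $n^{-3/4}$. By Lemma~\ref{le:budget}, no finite $\epsilon$ works for $T=\infty$, although every hypothesis of \cite[Theorem~2]{wang} holds. The step that fails there is the bound $|\delta^k|=O(\gamma^k)$, which is drawn from \cite[Lemma~2]{wang}.
\end{example}

\begin{example}[Conditioning on $x_i^k$ alone is not enough]\label{ex:noise}
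Let all signals vanish. Let $(\zeta_1^0,\zeta_2^0)$ be centered Gaussian with unit variances and correlation $1/2$, and for $k\ge1$ set $\zeta_1^k=2x_2^k-x_1^k$ and $\zeta_2^k=2x_1^k-x_2^k$. Then $x^1$ is Gaussian with equal positive variances and correlation $1/2$, and (\ref{eq:update}) gives
\[
x^{k+1}=(1-\alpha^k+\chi^k/4)\,x^k\qquad(k\ge1).
\]
So $x^k$ equals $x^1$ times a deterministic factor that is at least $1$ and is $O(k^{1/4})$. Each $\zeta_i^k$ is jointly Gaussian and uncorrelated with $x_i^k$, hence independent of it, and its variance is $O(k^{1/2})$. Assumption~\ref{as:noise} therefore holds with $x_i^k$ in place of $\F^k$. Yet, almost surely, $x_i^k$ does not tend to $\bar r^k=0$.
\end{example}

\section{Conclusions}

All three conclusions of Wang's convergence theorem follow by summation from the single inequality (\ref{eq:key}). Measuring the input in the quadratic form of the update removes the need to analyze the average and the disagreement separately. With Laplace noise, the infinite-horizon privacy guarantee holds when the original hypotheses are supplemented by the slow-decay condition (\ref{eq:slow}) or restricted to power-law schedules, and it can fail otherwise.

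\end{document}
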